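# A Square-Root Lower Bound for Arc-Search with Bounded Variables on Every Indecomposable Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arc-search follows the central path of a linear program along ellipses. We ask whether a good constraint matrix can guarantee long arcs. For every indecomposable $m\times n$ matrix of rank $m$, we construct a right-hand side, a cost vector, and upper bounds on the variables with the following property. Throughout one halving of the duality gap, each arc that starts on the central path leaves the feasible set after removing a fraction $O(1/\sqrt{n-m})$ of the gap. The same bound holds for all linear and bounded-degree polynomial steps in the Euclidean neighborhood. For $n\ge 2m$, this matches the classical upper bound on each individual matrix. If the columns are in general position, $\Omega(\sqrt{n-m}\log(1/\epsilon))$ such steps are needed for $\log(1/\epsilon)$ up to a small multiple of $\sqrt{n-m}$.

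**Keywords:** Arc-search, central path, iteration lower bound, connected matroid.

## 1 Introduction

Yang [15] proposed to follow the central path along an ellipse built from its first two derivatives, going almost as far as positivity allows. In [15, Remark 2.3] he noted that the progress of an arc would be independent of the dimension if the componentwise relative derivatives were bounded, and he reported values below 2 on random problems. This suggests a question about the constraint matrix. Which matrices make the arcs long, at least on part of every halving of the gap, whatever the remaining data are? Network matrices, well-conditioned matrices, and random matrices are natural candidates.

The known lower bounds do not answer this question, because each of them designs its own matrix. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for a large class of long-step methods. Deza, Nematollahi, and Terlaky [5] bent the central path by adding redundant constraints to Klee–Minty cubes. With such cubes, Mut and Terlaky [11] showed for every $\eta>0$ that a variant of the Mizuno–Todd–Ye method [9] can need $n^{1/2-\eta}$ iterations for a constant reduction of the barrier parameter. The exponential bound of [2] also uses special matrices, over a very long range of the parameter. For upper bounds, on the other hand, the structure of the matrix is known to matter [3, 4, 14].

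We show that, for programs with bounded variables, no indecomposable matrix of large nullity guarantees long arcs. Let $A$ be any indecomposable $m\times n$ matrix of rank $m$. We find data for which the arc removes only a fraction $O(1/\sqrt{n-m})$ of the gap at *every* central point with $\mu\in[1/2,1]$ (Theorem 3.1). Adaptive step lengths therefore cannot help. The same data force $\Omega(\sqrt{n-m})$ steps on the Mizuno–Todd–Ye method and on its fixed-order analogues in the Euclidean neighborhood. When $n\ge 2m$, this gives the exact order $\sqrt n$, without the loss $\eta$ of [11], on every such matrix. For columns in general position we also obtain the factor $\log(1/\epsilon)$, down to $\epsilon=2^{-\Theta(\sqrt{n-m})}$ (Theorem 3.2).

These results concern the usual logarithmic central path. They do not cover reweighted paths [7] or general wide-neighborhood methods. The constants are very large, and we do not bound the bit size of the data. Section 4 shows that the upper bounds on the variables cannot be omitted.

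The proof has three parts. First, we rescale an arbitrary connected set of variables so that it behaves exactly like one variable repeated many times. The rescaling is a subspace version of the fixed-energy theorem of Abrams and Kenyon [1], and the use of repetition to steer the path goes back to [5]. Second, we let this repeated variable drive a sequence of bounded variables from one bound to the other. Third, we show that every connected matroid of large nullity contains this configuration or its dual. The third part rests on a structure theorem (Theorem 2.2) that builds on an inequality of Lemos and Oxley [8].

We write $x\circ s$ and $x/s$ for the componentwise product and quotient, $e$ for a vector of ones, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm. For a set $S$ and an element $f$, we abbreviate $S\cup\{f\}$ and $S\setminus\{f\}$ by $S+f$ and $S-f$. Subspaces converge when their orthogonal projections do.

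## 2 Arc-Search with a Prescribed Matrix

Fix $A\in\mathbf R^{m\times n}$. We study the programs

$$\min\ c^{\rm T}x,\quad\text{subject to}\quad Ax=b,\quad x+\bar x=u,\quad (x,\bar x)\ge0. \tag{1}$$

They are in standard form with $2n$ variables, and the null space of their equations is

$$\hat L=\{(z,-z):z\in\ker A\}.$$

**Assumptions:**

1. $A$ has rank $m$.
2. $A$ is indecomposable: $\ker A$ is not a direct sum of subspaces supported on two complementary nonempty sets of coordinates.

We describe a general standard-form program by its null space $L\subseteq\mathbf R^E$, and write $x$ for all its primal variables. The primal points lie in a translate of $L$, and the dual slacks $s$ lie in a translate of $L^\perp$. We consider only data for which both translates contain positive vectors. The central path is then the unique positive feasible solution of $x(\mu)\circ s(\mu)=\mu e$.

Put $\dot x=\mu x'(\mu)$ and $\ddot x=\mu^2x''(\mu)$, and similarly for $s$. Then $\dot x,\ddot x\in L$, $\dot s,\ddot s\in L^\perp$, and

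$$\frac{\dot x}{x}+\frac{\dot s}{s}=e,\qquad \frac{\ddot x}{x}+\frac{\ddot s}{s}=-2\,\frac{\dot x}{x}\circ\frac{\dot s}{s}. \tag{2}$$

For $\kappa\in[0,1]$, the arc from the central point is

$$\tilde x=x-\dot x\sin\alpha+\kappa\ddot x(1-\cos\alpha),\qquad \tilde s=s-\dot s\sin\alpha+\kappa\ddot s(1-\cos\alpha). \tag{3}$$

The two ellipses of [15] have $\kappa=1$ and $\kappa=|E|^{-1/2}$, and $\kappa=0$ gives the tangent. Along (3), the gap is multiplied by $1-\sin\alpha$. Let $\hat\alpha(\mu,\kappa)$ be the largest angle in $[0,\pi/2]$ up to which (3) stays nonnegative.

### 2.1 Pass from a minor to the whole matrix

**Definition 2.1** *Let $\delta,\epsilon\in(0,1/2]$. A central path is $(\delta,\epsilon)$-slow if the following hold for every $\mu\in[\epsilon,1]$.*

*(S1) For every $\kappa\in[0,1]$, the point (3) with $\sin\alpha=\delta$ has a negative component.*

*(S2) Some component $z$ of $(x,s)$ satisfies, with $B=z((1-\delta)\mu)$,*

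$$z(\mu)<B/8,\qquad z(\mu')<2B\quad\text{for all }\mu'\in[\mu/2,\mu].$$

*A subspace is $(\delta,\epsilon)$-slow if it is the null space of a program with such a path.*

The contraction $L/j$ is obtained by dropping coordinate $j$ from all vectors of $L$. The deletion $L\setminus j$ is obtained by dropping it from those vectors of $L$ in which it is zero. We have $(L\setminus j)^\perp=L^\perp/j$. A sequence of these operations produces a *minor*. The next lemma is a standard fact about torus orbits; see [6].

**Lemma 2.1** *Let $L'$ be a minor of $L$, and let $D'$ be a positive diagonal matrix. Then the direct sum of $D'L'$ with some coordinate subspace is a limit of subspaces $DL$ with $D$ positive diagonal.*

**Proof:** The set of such limits is closed and invariant under positive scaling, so it suffices to treat one operation. If $e_j\in L$, then $L=(L/j)\oplus\mathbf R$. Otherwise $L$ is the graph of a linear function on $L/j$, and multiplying coordinate $j$ by $t\to0$ gives the limit $(L/j)\oplus\{0\}$. Deletion follows by taking orthogonal complements. ∎

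**Lemma 2.2** *If $L$ is $(\delta,\epsilon)$-slow, then so are $L^\perp$, every positive scaling of $L$, and every subspace that has $L$ as a minor.*

**Proof:** Conditions (S1) and (S2) are preserved by exchanging $x$ and $s$, by the map $(x,s)\mapsto(Dx,D^{-1}s)$, and by adjoining an independent program on further coordinates. This proves the first two claims.

For a subspace $V$ with orthogonal projection $\Pi$, let $\mathcal C_V$ be the central path defined by

$$(I-\Pi)(x-e)+\Pi(s-e)=0,\qquad x\circ s=\mu e.$$

The Jacobian in $(x,s)$ is nonsingular at the unique positive solution. Hence the path and its first two derivatives are continuous in $(V,\mu)$. Conditions (S1) and (S2) consist of strict inequalities over compact sets of parameters, so the set of $V$ for which $\mathcal C_V$ is slow is open.

Scaling a slow path of $L$ by $D'={\rm diag}(x(1))^{-1}$ shows that $\mathcal C_{D'L}$ is slow. It remains slow when a coordinate subspace is adjoined. Lemma 2.1 and openness give the last claim. ∎

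### 2.2 Make many variables move as one

The minimal supports of the nonzero vectors of $L$ are the circuits of a matroid $M(L)$. Minors of $L$ correspond to minors of $M(L)$, and $M(L^\perp)$ is the dual matroid. Assumption 2 says that $M(\ker A)$ is connected, or equivalently that any two elements lie in a common circuit. We follow the terminology of [12], and all matroids below have the form $M(L)$.

For graphs, the variational argument in the next proof is that of [1, Theorems 1 and 2].

**Lemma 2.3** *Let $M(L)$ be connected on $\mathcal J+0$, where $|\mathcal J|=N\ge1$. There is a nonsingular diagonal matrix $D$, with entries of either sign, such that*

$$(e,N)\in DL,\qquad (e,-1)\in(DL)^\perp.$$

*Here the last coordinate corresponds to the element $0$.*

**Proof:** For positive diagonal $D$, the projection $\Pi$ onto $DL$ is a rational function of $D$. Fix $j\in\mathcal J$. A circuit through $0$ and $j$ gives a minor on $\{0,j\}$ that is a line other than a coordinate axis. By Lemma 2.1, $\Pi_{j0}$ is not identically zero. We can therefore choose $D$ with $\Pi_{j0}\ne0$ for all $j\in\mathcal J$.

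The vectors $g=D^{-1}\Pi e_0\in L$ and $v=D(\Pi-I)e_0\in L^\perp$ satisfy $g_0>0$ and $g_jv_j=\Pi_{j0}^2>0$ for $j\in\mathcal J$. Change the signs of coordinates so that $g_j,v_j>0$ on $\mathcal J$. The set

$$\{z\in L:\ z_0=N,\ z_{\mathcal J}\ge0\}$$

contains a positive point. It is compact because $\sum_{\mathcal J}v_jz_j=-Nv_0$ on it.

Let $z$ maximize $\sum_{\mathcal J}\log z_j$ over this set. Optimality gives $(e/z_{\mathcal J},\theta)\in L^\perp$ for some $\theta$, and orthogonality to $z$ gives $\theta=-1$. Dividing each coordinate $j\in\mathcal J$ by $z_j$ completes the proof. ∎

### 2.3 A slow knapsack path

Call $V\subseteq\mathbf R^N\times\mathbf R^K\times\mathbf R^K$ an *$(N,K)$-knapsack space* if

$$(\xi e,x,-x)\in V\ \text{ whenever } N\xi=e^{\rm T}x,\qquad (ye,s,s+ye)\in V^\perp\ \text{ for all } y,s. \tag{4}$$

In this subsection, $V$ is such a space, and the integers $T,K,N$ satisfy

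$$T\ge200,\qquad T\le K\le T^2,\qquad N\ge10^{20}T^2. \tag{5}$$

Set $U=10^5T$ and

$$\xi_k=(1+U/N)^k,\qquad u_k=U\xi_k,\qquad \gamma_k=\gamma_0(1+1/T)^k,$$

where $\gamma_0>0$ will be chosen later. Notice that $N\xi_l=N+\sum_{k<l}u_k$. With $k=0,\dots,K-1$, consider the following system in positive unknowns:

$$N\xi=N+\sum_kx_k,\qquad x_k+\bar x_k=u_k,\qquad \bar s_k-s_k=y-\gamma_k, \tag{6a}$$

$$\xi y=x_ks_k=\bar x_k\bar s_k=\mu. \tag{6b}$$

For fixed $\mu$, the equations with index $k$ determine $x_k\in(0,u_k)$ as a continuous increasing function of $y$. The remaining equation $N\mu/y=N+\sum_kx_k$ then has a unique positive root. By (4), the curve

$$(\xi e,x,\bar x),\qquad (ye,s,\bar s) \tag{7}$$

stays in a translate of $V\times V^\perp$. It is therefore the central path of a program with null space $V$.

As $\mu$ decreases, $y$ passes the thresholds $\gamma_k$ one after another, and each $x_k$ drops quickly from near $u_k$ to near zero. We first show that these events hardly disturb the motion of $y$.

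Fix $\mu$. Let $l$ be the number of indices with $\gamma_k\le y$, and put

$$\beta_k=\min\{x_k,\bar x_k\},\qquad \rho_k=1+\beta_k/\xi.$$

**Lemma 2.4** *For every $\mu>0$,*

$$\max_k\rho_k\le2U,\qquad \sum_k\rho_k^2\le3U^2.$$

*If $l\ge2$, then also $\rho_{l-2}\le2T$ and $u_{l-2}\ge U\xi/2$.*

**Proof:** From (6),

$$\frac{\xi}{\bar x_k}-\frac{\xi}{x_k}=1-\frac{\gamma_k}{y}. \tag{8}$$

Thus $x_k\ge u_k/2$ exactly when $k<l$, and so $\xi\ge\xi_l/2$. For $k\in\{l-1,l\}$, this gives $\beta_k\le U\xi_l/2\le U\xi$, hence $\rho_k\le U+1$.

Every other index has the form $l+j$ or $l-1-j$ with $j\ge1$. Since $(1+1/T)^j\ge1+j/T$, it satisfies $|1-\gamma_k/y|\ge j/(T+j)$. Equation (8) then gives $\rho_k\le2+T/j$. This proves the bounds on individual $\rho_k$, and

$$\sum_k\rho_k^2\le2(U+1)^2+8K+4T^2\sum_{j\ge1}j^{-2}\le3U^2.$$

Finally,

$$N\xi\le N\xi_l+\sum_{k\ge l}\beta_k\le N\xi_l+3U^2\xi.$$

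Since $U^2/N\le10^{-10}$, we get $\xi\le1.1\,\xi_l\le2\xi_{l-2}$. ∎

**Lemma 2.5** *For every $\mu>0$ and every $k$,*

$$0.9\le\frac{\dot y}{y}\le1.1,\qquad \Big|\frac{\ddot y}{y}\Big|\le\frac{T}{100},\qquad \Big|\frac{\dot s_k}{s_k}\Big|\le5\rho_k,\qquad \Big|\frac{\ddot s_k}{s_k}\Big|\le120\rho_k^2+\frac{T\rho_k}{100}.$$

**Proof:** Let $\partial$ stand for either one dot or two dots. Put

$$w=\frac{\partial y}{y},\quad h=\frac{\partial\xi}{\xi}+w,\quad h_k=\frac{\partial x_k}{x_k}+\frac{\partial s_k}{s_k},\quad \bar h_k=\frac{\partial\bar x_k}{\bar x_k}+\frac{\partial\bar s_k}{\bar s_k}.$$

The last three quantities are prescribed by (2). Let $\eta_k=\max\{|h_k|,|\bar h_k|\}$ and $\omega_k=(x_k^{-2}+\bar x_k^{-2})^{-1}\le\beta_k^2$. Differentiating (6a) and using (6b) gives

$$\partial x_k=-\partial\bar x_k=\omega_k\Big(\frac w\xi+\frac{h_k}{x_k}-\frac{\bar h_k}{\bar x_k}\Big),\qquad N(h-w)=\sum_k\frac{\partial x_k}{\xi}.$$

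Substitute the first equation into the second and solve for $w-h$. Its coefficient is $N+\sum_k\omega_k/\xi^2\ge N$. We obtain

$$|w-h|\le\frac1N\sum_k\big(\rho_k^2|h|+2\rho_k\eta_k\big),\qquad \frac{|\partial x_k|}{\beta_k}\le\rho_k|w|+2\eta_k. \tag{9}$$

For the first derivative, $h=\eta_k=1$. Lemma 2.4 gives $|w-1|\le9U^2/N<0.1$. The relative first derivatives of $x_k$ and $\bar x_k$ are then at most $4\rho_k$ in absolute value, and those of $s_k$ and $\bar s_k$ are at most $5\rho_k$.

For the second derivative, (2) now gives $|h|\le1$ and $\eta_k\le40\rho_k^2$. Hence

$$|w|\le1+\frac{81}{N}\sum_k\rho_k^3\le1+\frac{486\,U^3}{N}\le\frac{T}{100}.$$

Finally, (9) gives $|\ddot s_k/s_k|\le3\eta_k+\rho_k|w|$. ∎

**Theorem 2.1** *Under (5), every $(N,K)$-knapsack space is $(5/T,\,2^{-K/T})$-slow.*

**Proof:** By Lemma 2.5, $d\log y/d\log\mu\in[0.9,1.1]$, so $y$ takes every positive value. Multiplying $\gamma_0,y,s,\bar s,\mu$ by a common positive factor preserves (6). We may therefore choose $\gamma_0$ so that $y(1)=\gamma_{K-2}$. Since

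$$1.1\,(K/T)\ln2\le(K-3)\ln(1+1/T),$$

every $\mu\in[2^{-K/T},1]$ has $y\in[\gamma_1,\gamma_{K-2}]$, and thus $2\le l\le K-1$.

Fix such a $\mu$, and take $k=l-2$ and $\delta=5/T$. Since $y<\gamma_l$,

$$\gamma_k>y(1-2/T). \tag{10}$$

By (8) and Lemma 2.4, $x_k\ge u_k/2\ge U\xi/4$. Hence $s_k\le4y/U$.

Let $\sin\alpha=\delta$, so that $1-\cos\alpha\le\delta^2$. Lemma 2.5 and $\rho_k\le2T$ give, for all $\kappa\in[0,1]$,

$$\tilde y\le y\Big(1-\frac{4.5}{T}+\frac{0.25}{T}\Big)<y\Big(1-\frac4T\Big),\qquad \tilde s_k\le\frac{4y}{U}\,(1+50+25\cdot481)<\frac yT.$$

The arc satisfies the linear equations (6a). By (10), its $\bar s_k$-component $\tilde s_k+\tilde y-\gamma_k$ is negative. This proves (S1).

For (S2), take $z=\bar x_k$. Lemma 2.4 gives

$$z(\mu)\le2T\xi\le4Tu_k/U<u_k/16.$$

Also $y((1-\delta)\mu)\le(1-0.9\delta)\,y(\mu)<\gamma_k$, so (8) gives $B=z((1-\delta)\mu)>u_k/2$. Since $z<u_k$ on the whole path, (S2) follows. ∎

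### 2.4 Find a knapsack space in every indecomposable matrix

We use three published facts. In each of them, $M$ is a connected matroid on $E$ with $|E|\ge2$, and $f\in E$. A *separator* is a union of components.

**(M1)** At least one of $M\setminus f$ and $M/f$ is connected (Tutte; see [12, Theorem 4.3.1]).

**(M2)** If $E-f$ is partitioned into nonempty separators $E_1,E_2$ of $M/f$, then $M$ is the parallel connection of $M|(E_1+f)$ and $M|(E_2+f)$ at $f$. A parallel connection of two matroids, each with at least two elements, is connected exactly when both are connected. Parallel connection commutes with deleting or contracting elements other than $f$ (see [12, Section 7.1]).

**(M3)** If the largest circuit and the largest cocircuit through $f$ have sizes $c_f$ and $c_f^*$, then $|E|-1\le(c_f-1)(c_f^*-1)$ (Lemos and Oxley [8]).

Fact (M3) produces a minor with about $\sqrt{|E|}$ elements in series or in parallel, but it discards all other elements. To apply Theorem 2.1, we must also keep a constant fraction of the elements connected to them.

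**Lemma 2.6** *Let $H$ be a matroid, and let $B$ be a component of $H/S$ that is not a separator of $H$. Then $B$ lies in a component of $H|(S\cup B)$ that meets $S$.*

**Proof:** The connected matroid $(H/S)|B$ is a minor of $H|(S\cup B)$, so $B$ lies in one component of the latter. If that component were $B$ itself, the rank function would satisfy

$$r(B)=r(S\cup B)-r(S)=r(E(H))-r(E(H)\setminus B).$$

Then $B$ would be a separator of $H$. ∎

**Lemma 2.7** *Let $M$ and $M|X$ be connected, with $X\neq\emptyset$, and let $Q$ be a circuit of $M/X$. Then $M/X$ has a circuit $\mathcal K$ with $|\mathcal K|\ge|Q|/2$ such that $M|(X\cup\mathcal K)$ is connected. The elements of $\mathcal K$ are pairwise in series in this restriction.*

**Proof:** Let $B$ be the component of $M/X$ that contains $Q$. It is not a separator of $M$. Contract the elements of $X$ one at a time. We reach a matroid $H$ and an element $f\in X$ such that $B$ is a separator of $H/f$ but not of $H$. Then $(H/f)|B=(M/X)|B$, and Lemma 2.6 shows that $G=H|(B+f)$ is connected.

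We claim that $G$ has a circuit through $f$ containing at least half of $Q$. This is clear if $Q+f$ is a circuit. Otherwise $Q$ is a circuit of $G$. Choose a circuit $C$ through $f$ that meets $Q$, with $R=C\setminus Q$ minimal. Some circuit $R'\subseteq R$ of $G/Q$ contains $f$. As a proper subset of $C$, it is independent in $G$, so it extends by elements of $Q$ to a circuit that meets $Q$. Minimality gives $R'=R$.

The dependencies supported on $Q\cup R$ therefore form a plane, spanned by the circuit vectors of $C$ and $Q$. Those that vanish at a fixed element of $C\cap Q$ form a line. Their support is a circuit $C'$ containing $R$ and $Q\setminus C$. Both $C$ and $C'$ contain $f$, and together they cover $Q$. This proves the claim.

Write the resulting circuit as $\mathcal K+f$. Then $\mathcal K$ is a circuit of $M/X$ and is independent in $M$. It thus lies in a circuit of $M|(X\cup\mathcal K)$ that meets $X$, so this restriction is connected. Every circuit of the restriction that meets $\mathcal K$ contains $\mathcal K$, so the elements of $\mathcal K$ are in series. ∎

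**Theorem 2.2** *Let $\nu$ be a positive integer, and let $M$ be a connected real-representable matroid with at least $10\nu$ elements. Then $M$ has a connected minor on a disjoint union $\mathcal J\cup\mathcal K$, where*

$$|\mathcal J|\ge\nu,\qquad |\mathcal K|\ge\sqrt{\nu/2},$$

*in which the elements of $\mathcal K$ are pairwise parallel or pairwise in series.*

**Proof:** Suppose that $M$ has no such minor. Then neither does any minor of $M$ or of $M^*$.

*Step 1: If $H$ is a connected minor with more than $3\nu$ elements and $f\in E(H)$, then each of $H/f$ and $H\setminus f$ has a component with at least $|E(H)|-\nu$ elements.*

By duality it suffices to treat $H/f$. Suppose that it splits into separators $E_1,E_2$, each of size at least $\nu$. By (M2) and (M3), $H|(E_2+f)$ has a circuit or cocircuit $\mathcal K+f$ with $|\mathcal K|\ge\sqrt\nu$. Delete the rest of $E_2$ in the first case, and contract it in the second. By (M2), the result is a minor of the excluded kind with $\mathcal J=E_1+f$.

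So there is no such split. If every component of $H/f$ had fewer than $\nu$ elements, some union of components would have size in $[\nu,2\nu)$ and would give a split. Hence one component has at least $\nu$ elements, and the others have at most $\nu-1$ in total.

*Step 2: Every connected minor $H$ with at least $6\nu$ elements has a set $F$ with $|F|<4\nu$ such that $H/F$ is connected and $H|F$ has a component with more than $2\nu$ elements.*

Call $F$ *admissible* if $H/F$ is connected and has a circuit $Q$ for which $H|(F\cup Q)$ is connected. The empty set is admissible.

Let $F$ be admissible with $|F|<3\nu$, and pick $f\in Q$. Apply Step 1 to $H/F$, and let $Y$ be the large component of $H/(F+f)$. Put $F'=E(H)\setminus Y$. Then $H/F'$ is connected and $|F|<|F'|\le|F|+\nu$. Apply Lemma 2.6, with $S=F+f$, to each of the other components of $H/(F+f)$. It shows that $H|(F'\cup Q)$ is connected.

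The set $Q-f$ is a circuit of $H/(F+f)$, so it lies in $Y$ or in $F'$. In the first case it shows that $F'$ is admissible. In the second case $H|F'$ is connected, and Lemma 2.7, applied to any circuit of $H/F'$, shows the same.

Repeating this enlargement gives an admissible $F$ with $3\nu\le|F|<4\nu$. Let $Q$ be its circuit and $f\in Q$. By Step 1, deleting $f$ from $H|(F\cup Q)$ leaves a component with more than $2\nu$ elements. The elements of $Q-f$ have become coloops, so this is a component of $H|F$.

*Step 3: A contradiction.*

Apply Step 2 to $M$. We obtain a set $F_1$ and a component $X$ of $M|F_1$ with $|X|>2\nu$. Apply it again to $M'=M/F_1$. We obtain a set $F_2$ and a component $G$ of $M'|F_2$ with $|G|>2\nu$. The remaining set $Z=E(M)\setminus(F_1\cup F_2)$ also has more than $2\nu$ elements.

By (M3), $M'|G$ has a circuit or cocircuit $Q$ with $|Q|\ge\sqrt{2\nu}$. If $Q$ is a circuit, it is contained in a circuit of $M/X$. Lemma 2.7 then gives an excluded minor with $\mathcal J=X$.

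If $Q$ is a cocircuit, it is a cocircuit of $M'\setminus Z$, and hence a circuit of $(M')^*/Z$. The matroid $(M')^*|Z=(M'/F_2)^*$ is connected. Lemma 2.7 gives an excluded minor of $(M')^*$ with $\mathcal J=Z$. ∎

**Remark 2.1** *The order $\sqrt\nu$ cannot be improved. Join two vertices by $k$ internally disjoint paths of length $k$. This graph has $k^2$ edges, and all circuits and cocircuits of its minors have at most $2k$ elements.*

Elements in series will be useful only if each has a parallel partner. The next lemma supplies the partners. It is in the spirit of the results on minimally connected matroids in [10] and [12, Section 4.3]. To *double* a matroid means to add one parallel copy of every element.

**Lemma 2.8** *A connected matroid of nullity $d\ge2$ has a minor that is the double of a connected matroid with at least $d/4$ elements.*

**Proof:** We first show by induction that a simple connected matroid with $t\ge3$ elements has at most $(t-3)/2$ elements whose contraction disconnects it. Suppose that $f$ is such an element. By (M2), the matroid is a parallel connection at $f$ of simple connected matroids with $t_1,t_2\ge3$ elements, where $t_1+t_2=t+1$. Again by (M2), contracting any other such element disconnects its own part. Their total number is therefore at most

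$$1+\frac{t_1-3}{2}+\frac{t_2-3}{2}=\frac{t-3}{2}.$$

Now contract elements of the given matroid for as long as it stays connected. This preserves the nullity. Suppose that the final matroid has $p$ parallel classes of sizes $w_1,\dots,w_p\ge2$ and $q$ classes of size one. If there is only one class, then $q=0$. Otherwise, contracting any of the $q$ single elements disconnects the simplification, so $q\le(p+q-3)/2$. In both cases $q\le p$, and

$$d\le\sum_i(w_i+1)\le4\sum_i\lfloor w_i/2\rfloor.$$

There are thus at least $d/4$ disjoint parallel pairs. By (M1), all other elements can be removed while preserving connectivity. The pairs remain parallel, because the resulting minor has no loops. Deleting one element of each pair leaves a connected matroid. ∎

**Lemma 2.9** *Suppose that $M(\ker A)$ has a connected minor $H$ on a disjoint union $\mathcal J\cup\mathcal K$, where $N=|\mathcal J|$ and $K=|\mathcal K|$ satisfy (5). Suppose also that either*

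*(i) the elements of $\mathcal K$ are pairwise parallel, or*

*(ii) they are pairwise in series, and the double of $H$ is a minor of $M(\ker A)$.*

*Then $\hat L$ is $(5/T,\,2^{-K/T})$-slow.*

**Proof:** Each coordinate of $\ker A$ occurs in $\hat L$ with both signs. We can delete both copies, contract both, contract either one, or keep both. Let $L'$ be any nonsingular diagonal scaling of a minor of $\ker A$, and let $S$ be any set of its coordinates. It follows that

$$\{(z,-z_S):z\in L'\}$$

is a minor of $\hat L$, up to positive scaling and permutation of coordinates. By Lemma 2.2 and Theorem 2.1, it suffices to make this space, or its orthogonal complement, a knapsack space.

In case (i), scale the parallel columns to be equal. The minor becomes

$$\{(z,x):(z,e^{\rm T}x)\in L_0\},$$

where $M(L_0)$ is connected on $\mathcal J+0$. Scaling coordinate $0$ amounts to scaling all of $x$. By Lemma 2.3, we may therefore assume that $(e,N)\in L_0$ and $(e,-1)\in L_0^\perp$. These two inclusions give the two conditions in (4) for

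$$V=\{(z,x,-x):(z,e^{\rm T}x)\in L_0\}.$$

In case (ii), delete the copies of the elements of $\mathcal J$, and scale the two columns of each remaining pair to be opposite. Coordinates in series are proportional, so after a further scaling the minor is

$$W=\{(z,s,\bar s):\ s-\bar s=z_0e\ \text{ for some }(z,z_0)\in L_0\}.$$

Again $M(L_0)$ is connected on $\mathcal J+0$. Apply Lemma 2.3 to $L_0^\perp$, so that $(e,N)\in L_0^\perp$ and $(e,-1)\in L_0$. Then $(ye,s,s+ye)\in W$ for all $y,s$. If $N\xi=e^{\rm T}x$, the inner product of $(\xi e,x,-x)$ with a vector of $W$ is $\xi(e^{\rm T}z+Nz_0)=0$. Hence $V=W^\perp$ satisfies (4). ∎

## 3 Complexity Analysis

We first record a lower bound on the length of an arc. Its order is the known one for arc-search [16].

**Lemma 3.1** *For every strictly feasible program (1), every $\mu>0$, and every $\kappa\in[0,1]$, we have $\sin\hat\alpha(\mu,\kappa)\ge1/\sqrt{8n}$.*

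**Proof:** In each equation of (2), the two vectors on the left are orthogonal. The relative first derivatives therefore have squared norms that sum to $2n$, and the relative second derivatives have norm at most $2n$. With $t=\sin\alpha$, each component of (3) is at least $1-\sqrt{2n}\,t-2nt^2$ times its initial value. This factor is at least $1/4$ for $t\le1/\sqrt{8n}$. ∎

Next we allow inexact centering and arbitrary directions. A *step of order $r$ and length $\tau<1$ from $\mu$* is a curve $(\tilde x(t),\tilde s(t))$, $0\le t\le\tau$, of strictly feasible points such that

$$\|\tilde x(t)\circ\tilde s(t)-(1-t)\mu e\|\le\tfrac12(1-t)\mu, \tag{11}$$

and whose components are polynomials of degree at most $r$. For $r=2$ we also admit linear combinations of $1$, $t$, and $1-\sqrt{1-t^2}$. These include the ellipses (3), with $t=\sin\alpha$.

**Lemma 3.2** *On a $(\delta,\epsilon)$-slow path, every step of order $r\ge1$ from $\mu\in[\epsilon,1]$ has length at most $300r^2\delta$.*

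**Proof:** We first show that (11) keeps each component within a factor 2 of its central value at $(1-t)\mu$. Let $a_j$ and $b_j$ be the primal and dual ratios to the central values, and put $w_j=a_jb_j$. Then $\|w-e\|\le1/2$, and orthogonality gives $\sum_j(a_j-1)(b_j-1)=0$. Hence

$$\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2=\sum_j\big(1-\sqrt{w_j}\big)^2\le\big(1-\sqrt{1/2}\big)^2.$$

If $a_j<1/2$, this forces $b_j<1$. If $a_j>2$, it forces $b_j>1$. Both contradict $|w_j-1|\le1/2$. The same argument applies to $b_j$.

Put $\tau'=\min\{\tau,1/2\}$. We may assume $\tau'\ge\delta$. Let $f(t)$ be the component of the step that corresponds to $z$ in (S2). Then

$$f(0)<B/4,\qquad f(\delta)\ge B/2,\qquad 0<f<4B\ \text{ on }[0,\tau'].$$

For a polynomial, Markov's inequality gives $\max|f'|\le(2r^2/\tau')\max|f|$ on $[0,\tau']$.

For an ellipse, write $f=f_0+f_1t+f_2\phi$ with $\phi=1-\sqrt{1-t^2}$. On $[0,1/2]$ we have $1\le\phi''\le2$. The second difference at $0,\tau'/2,\tau'$ gives $|f_2|\le16\max|f|/\tau'^2$. By the mean value theorem, $|f'|\le2\max|f|/\tau'$ at some point. Hence $\max|f'|\le(34/\tau')\max|f|$.

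In both cases $B/4\le\delta\,(9r^2/\tau')\,4B$. Therefore $\tau\le2\tau'\le288r^2\delta$. ∎

We can now prove the main results. In both, $\Gamma$ and $d_0$ are absolute constants.

**Theorem 3.1** *Let $A$ satisfy Assumptions 1 and 2, and let $d=n-m\ge d_0$. There are $b,c,u$ such that (1) and its dual are strictly feasible, and such that for every $\mu\in[1/2,1]$:*

*(a) $\sin\hat\alpha(\mu,\kappa)\le\Gamma/\sqrt d$ for all $\kappa\in[0,1]$;*

*(b) every step of order $r\ge1$ from $\mu$ has length at most $\Gamma r^2/\sqrt d$.*

**Proof:** Put $\nu=\lfloor d/40\rfloor$ and $T=\lfloor10^{-10}\sqrt\nu\rfloor$. Choose $d_0$ so that $T\ge200$. By Lemma 2.8, $M(\ker A)$ has as a minor the double of a connected matroid with at least $10\nu$ elements. Theorem 2.2 gives a connected minor $H$ of that matroid on $\mathcal J\cup\mathcal K$. The double of $H$ is again a minor of $M(\ker A)$.

Move elements from $\mathcal K$ to $\mathcal J$ until $|\mathcal K|=T$. Then (5) holds, and Lemma 2.9 shows that $\hat L$ is $(5/T,1/2)$-slow.

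Every program with null space $\hat L$ can be written as (1), because a cost on $\bar x$ can be transferred to $x$ without changing the central path. Now (S1) gives (a), and Lemma 3.2 gives (b). ∎

**Theorem 3.2** *Let $A$ have rank $m$, and suppose that $M(\ker A)$ has a cocircuit of size $\ell\ge d_0$. Then there are $b,c,u$ for which (a) and (b) hold, with $\ell$ in place of $d$, for every $\mu\in[2^{-\sqrt\ell/\Gamma},1]$. If every $m$ columns of $A$ are independent and $m\ge1$, every cocircuit has size $\ell=n-m+1$.*

**Proof:** Contracting the complement of the cocircuit leaves $\ell$ pairwise parallel elements. Apply Lemma 2.9(i) with

$$T=\lfloor10^{-10}\sqrt{\ell/2}\rfloor,\qquad K=T^2,\qquad N=\ell-K.$$

It shows that $\hat L$ is $(5/T,2^{-T})$-slow, and we conclude as before. In general position, each hyperplane of the matroid has $m-1$ elements, which gives the last claim. ∎

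**Corollary 3.1** *Consider a method that starts at $\mu=1$ and decreases $\mu$ only along feasible arcs (3) from central points, or along steps of a fixed order $r$. Between these it may recenter freely at the current $\mu$.*

*On the data of Theorem 3.1, it needs $\Omega(\sqrt{n-m})$ arcs or steps to reach $\mu=1/2$. On the data of Theorem 3.2, it needs $\Omega(\sqrt\ell\log(1/\epsilon))$ to reach any $\epsilon\in[2^{-\sqrt\ell/\Gamma},1/2]$.*

**Proof:** Each arc or step multiplies $\mu$ by at least $1-\Gamma r^2/\sqrt d$ in the first case, and by at least $1-\Gamma r^2/\sqrt\ell$ in the second. ∎

The corollary covers the Mizuno–Todd–Ye method, whose predictor is a step of order one and whose corrector preserves $\mu$. Combining it with Lemma 3.1 and the upper bound of [9] gives a sharp conclusion. On each indecomposable matrix of rank $m$ with $n\ge2m$, the worst-case number of iterations needed to halve the gap of (1) is $\Theta(\sqrt n)$, both for that method and for longest-arc search with exact recentering. The constants do not depend on the matrix.

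**Remark 3.1** *Taking $\kappa=0$ in Theorem 3.1(a) shows that some relative first derivative is at least $\sqrt d/\Gamma$ at every $\mu\in[1/2,1]$. The algorithms of [15] also halve $\mu$ inside their Newton centering loop, so Corollary 3.1 does not bound their number of outer iterations. For those algorithms with exact centering, the theorems show that the arcs contribute a vanishing share of the progress on the stated intervals as the dimension grows.*

## 4 Examples

### 4.1 A single equation

Let $A=e^{\rm T}$, which extends the example in [15, Section 4.1] to $n$ variables. With upper bounds, this is a continuous knapsack problem, and Theorem 3.2 applies with $\ell=n$. Without upper bounds the behavior is different.

**Proposition 4.1** *Consider a strictly primal-dual feasible standard-form program with null space $L\subseteq\mathbf R^E$, where $L$ or $L^\perp$ is a line. Put $R=2\log_2(3|E|)$. Then some $\mu\in[1/2,1]$ satisfies $\sin\hat\alpha(\mu,\kappa)\ge1/(3R+3)$ for all $\kappa\in[0,1]$.*

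**Proof:** By symmetry, assume that $L$ is a line, so $x(\mu)=x^0+\theta(\mu)g$. The function $\theta$ is monotone: the objective value is monotone along the path, and $x(\mu)$ is constant if the objective is constant on the line.

Let $p=\dot x/x$. For $g_j\neq0$, the number $|p_j|$ equals $|\dot\theta|$ divided by the distance from $\theta$ to the zero of $x_j$. Thus $\|p\|_\infty$ is attained at one of at most two fixed indices, which define the ends of the feasible interval.

Orthogonality gives $x(1)^{\rm T}s(1/2)+x(1/2)^{\rm T}s(1)=3|E|/2$. Hence, for each $j$,

$$\int_{1/2}^1|p_j|\,\frac{d\mu}{\mu}=\Big|\ln\frac{x_j(1)}{x_j(1/2)}\Big|\le\ln(3|E|).$$

So $\|p\|_\infty\le R$ at some $\mu\in[1/2,1]$.

At this point, let $a$ be a unit vector parallel to $g/x$. By (2), $p=aa^{\rm T}e$ and

$$\frac{\ddot x}{x}=2aa^{\rm T}\big(p\circ(p-e)\big)=2p\sum_ja_j^2(p_j-1).$$

Using (2) again, all relative first derivatives are at most $R+1$ in absolute value, and all relative second derivatives are at most $4R(R+1)$. The arc therefore stays positive while $\sin\alpha\le1/(3R+3)$. ∎

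Applied to $A=e^{\rm T}$, the proposition shows that Theorem 3.1(a) is false without upper bounds. Applied to (1) with $m=n-1$, it shows that $n-m$ cannot in general be replaced by $n$.

### 4.2 Network matrices

Orient a loopless 2-connected graph with $n$ edges in any way, and let $A$ be its incidence matrix with one row removed. Then Assumptions 1 and 2 hold, and (1) is a minimum-cost flow problem. If every vertex has degree at least three, then $n-m>n/3$. Every such network therefore has demands, costs, and capacities on which the methods of Corollary 3.1 need $\Omega(\sqrt n)$ steps to halve the gap. This includes planar networks and expanders with these connectivity and degree properties.

The series case of Lemma 2.9 is needed here. A long cycle with every edge doubled has large nullity, but its cocircuits have only four elements, so none of its minors has a large parallel class.

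## 5 Conclusions

For programs with bounded variables, every indecomposable matrix of nullity $d$ has data on which arcs from the central path, and fixed-order steps in the Euclidean neighborhood, have length $O(1/\sqrt d)$ throughout a halving of the gap. When $d$ is proportional to $n$, no further property of the matrix can improve the worst-case order $\sqrt n$ for these methods. We obtained the additional factor $\log(1/\epsilon)$ only for matrices with a large cocircuit. Whether it holds for all indecomposable matrices remains open, as does the exact order when $d$ is much smaller than $n$.

## References

[1] A. Abrams and R. Kenyon, *Fixed-energy harmonic functions*, Discrete Analysis (2017), arXiv:1505.05785.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

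[3] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252, 2019.

[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073, 2026.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, 113 (2008), pp. 1–14.

[6] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova, *Combinatorial geometries, convex polyhedra, and Schubert cells*, Advances in Mathematics, 63 (1987), pp. 301–316.

[7] Y. T. Lee and A. Sidford, *Path finding I: Solving linear programs with $\tilde O(\sqrt{\rm rank})$ linear system solves*, arXiv:1312.6677, 2013.

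[8] M. Lemos and J. Oxley, *A sharp bound on the size of a connected matroid*, Transactions of the American Mathematical Society, 353 (2001), pp. 4039–4056.

[9] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[10] U. S. R. Murty, *Extremal critically connected matroids*, Discrete Mathematics, 8 (1974), pp. 49–58.

[11] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, Optimization Online, 2014.

[12] J. Oxley, *Matroid Theory*, second edition, Oxford University Press, Oxford, 2011.

[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Annals of Operations Research, 62 (1996), pp. 233–252.

[14] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, 74 (1996), pp. 79–120.

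[15] Y. Yang, *Arc-search path-following interior-point algorithms for linear programming*, preprint.

[16] Y. Yang, *A polynomial arc-search interior-point algorithm for linear programming*, Journal of Optimization Theory and Applications, 158 (2013), pp. 859–873.
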